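\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{LASSO risk and phase transition under positive dependence of arbitrary strength}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{huang} computed the phase transition of LASSO for Gaussian designs with a well-conditioned covariance $\Sigma$, and found numerically that positive correlation makes nonnegative signals easier to recover. We ask what happens when the correlation is arbitrarily strong. We answer this for every $\Sigma$ with nonnegative partial correlations, with no assumption on its eigenvalues. There are penalty weights, depending only on $\Sigma$ and $k/p$, for which the LASSO prediction risk at every nonnegative $k$-sparse signal in $\R^p$ is at most $2k\log(ep/k)$ times the noise variance. About the same number of noiseless samples gives exact recovery. No weights are needed if the symmetry group of $\Sigma$ is transitive or, with $k+3$ in place of $k$, if $\Sigma$ is AR(1). Conversely, the gain from such dependence is limited. As the sparsity $\epsilon=k/p$ tends to zero, the optimally weighted phase boundary lies between $1/4-o(1)$ and $1+o(1)$ times the Donoho--Tanner boundary, uniformly in $\Sigma$. We also show that the boundary is concave and nonincreasing in the sign asymmetry of the signal. The upper bound fails for mixed signs, and it fails if only the marginal correlations are positive. Our proofs compare the cost of a nonzero coefficient with the probability that LASSO selects it from pure noise, using Talagrand's transportation inequality and a reverse inequality for polyhedra with acute normals.
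\end{abstract}

\section{Introduction}
\subsection{Phase transition under strong positive correlation}

Let $y=X\beta_0+w$, where $\beta_0\in\R^p$ has $k$ nonzero entries and the $n$ rows of $X$ are independent $N(0,\Sigma)$ vectors. Write $\delta=n/p$ and $\epsilon=k/p$. If $w=0$ and $\Sigma=I$, then $l_1$ minimization recovers $\beta_0$ above the curve $\delta_{DT}(\epsilon)$ of \citet{dt} and fails below it. As $\epsilon\to0$, we have $\delta_{DT}(\epsilon)\sim2\epsilon\log(1/\epsilon)$.

\citet{huang} derived the corresponding boundary $\delta_c$ for covariances with bounded condition number. It depends on the asymmetry $\Delta\in[0,1]$ of the signs of $\beta_0$, where $\Delta=0$ means balanced signs and $\Delta=1$ means a single sign. For AR(1) blocks $\Sigma_{ij}=\rho^{|i-j|}$ with $\rho>0$, the computations in that paper show that $\delta_c$ decreases with $\Delta$. At $\Delta=1$ it lies below $\delta_{DT}$, and it falls further as $\rho$ grows.

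The usual theory gives no reason to expect this. Its sample size bounds are inversely proportional to a restricted eigenvalue, and they diverge as $\rho\to1$. We therefore ask: \emph{can arbitrarily strong positive dependence make a nonnegative signal hard for LASSO, and how much easier can it make it?}

We call $\Sigma\succ0$ \emph{attractive} if $Q=\Sigma^{-1}$ satisfies $Q_{ij}\le0$ for all $i\ne j$. Equivalently, all partial correlations are nonnegative, or $N(0,\Sigma)$ is MTP$_2$ \citep{kr}. Examples are AR(1) and equicorrelated designs with $\rho\ge0$, Markov trees with positive correlations, and the Gaussian free field on any weighted graph. For all such designs we prove that the boundary $\delta_c^*$ of optimally weighted $l_1$ minimization at $\Delta=1$ satisfies
\begin{equation}\label{headline}
\Big(\frac12-o(1)\Big)\,\epsilon\log\frac1\epsilon\ \le\ \delta_c^*\ \le\ 2\epsilon\log\frac e\epsilon ,
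\end{equation}
where the $o(1)$ term depends on $\epsilon$ only. To first order, then, independence is the worst attractive design for nonnegative signals, and no attractive design improves on it by more than a factor of four. The upper bound holds in finite samples and for every support, however clustered. It also controls the prediction error under noise.

\subsection{The price of a nonzero coefficient}

The worst-case risk of LASSO at a sign pattern is the mean squared distance from a Gaussian vector to a face of a box. Making a zero coefficient positive shrinks the face. We call the resulting increase in risk the \emph{price} of the coefficient.

For any covariance, we show that the price of a first coefficient $j$ is at most $2\log(1/q_j)$. Here $q_j$ is the probability that LASSO, run on pure noise, gives variable $j$ a positive coefficient. The risk at $\beta_0=0$ is at most $2\sum_jq_j$. For attractive covariances, prices can only fall as other positive coefficients are added. It remains to choose weights that make all prices equal, which a fixed point theorem does. No eigenvalue enters the argument.

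For the lower bound we reverse the first step. In the one-sided version of the problem, the event that $j$ is selected is a polyhedron whose normals have pairwise nonnegative inner products. We prove that every such polyhedron $A$ satisfies
\[
P(z/\sqrt3\in A)\ \ge\ \exp\{-2E\dist^2(z,A)\},\qquad z\sim N(0,I).
\]
Cheap coefficients are therefore often selected by mistake, so there cannot be many of them.

\subsection{Related work}

The exact asymptotics of \citet{huang} and \citet{cmw} assume a bounded condition number. General finite-sample bounds use restricted eigenvalues or compatibility constants \citep{rwy,dhl}, as do the fast rates for nonnegative least squares in \citet{meinshausen} and \citet{sh}. \citet{bellec} proved that compatibility is necessary if LASSO is to have a fast rate for all signals on a given support. Our result shows that, for attractive designs, it can be dropped for nonnegative signals. A benefit of positive equicorrelation for the recovery of known signs is studied by \citet{stallrich}.

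The closest precedents concern a path. Isotonic regression adapts to $k$ pieces at the rate $k\log(ep/k)$ \citep{cgs}. Total variation denoising needs no separation between jumps of the same sign \citep{glcs}. \citet{km} found neighborliness thresholds for convex hulls of random walks. These results use the linear order of the coordinates, whereas we allow any dependence graph.

\citet{kkmm} learn attractive graphical models without condition number bounds, using supermodularity of the conditional variance. Their regression theorem gives a slow rate and assumes that covariates and response are jointly walk-summable. \citet{kkmr21} handle all signs on graphs of low treewidth by preconditioning. The idea of repairing LASSO by rescaling the covariates appears in \citet{kkmr24}, for a different class of covariances and with a sample size quadratic in $k$. Their algorithm does not need to know $\Sigma$, while our general weights do.

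We use the distance formula for the risk from \citet{oh}, and its relation to random designs from \citet{crpw}, \citet{almt} and \citet{toh}. Proposition~\ref{p:sub} applies the lattice argument of \citet{topkis}. Gaussian semigroup methods were applied to projections onto cones by \citet{gnp}. We are not aware of earlier versions of Theorems~\ref{t:upper}--\ref{t:phase} or of Lemma~\ref{l:reverse}.

\section{LASSO risk}

Throughout, $z\sim N(0,I)$, $\xi=\Sigma^{1/2}z$, $Q=\Sigma^{-1}$ and $\|v\|_\Sigma^2=v^T\Sigma v$. The indicator vector of $S\subseteq[p]$ is $\one_S$. For thresholds $\alpha\in[0,\infty)^p$, let $\|\beta\|_{1,\alpha}=\sum_j\alpha_j|\beta_j|$ and
\[
\eta_\alpha(b)=\argmin_{\beta\in\R^p}\Big\{\frac12\|\beta-b\|_\Sigma^2+\|\beta\|_{1,\alpha}\Big\}.
\]
For a sign pattern $x\in\{-1,0,1\}^p$, define
\[
\cR(x,\alpha)=\sup_{\sign(\beta_0)=x,\ \tau>0}\ \frac1{\tau^2}\,E\big\|\eta_{\tau\alpha}(\beta_0+\tau\Sigma^{-1/2}z)-\beta_0\big\|_\Sigma^2 .
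\]
The expectation is the one in the state evolution of \citet{huang}. It is also the prediction risk of LASSO for a fixed design with Gram matrix $\Sigma$ and noise $N(0,\tau^2I)$. Let
\[
F_x=\{v\in\R^p:\ v_j=\alpha_jx_j\text{ if }x_j\ne0,\ \ |v_j|\le\alpha_j\text{ if }x_j=0\}.
\]
The following formula is a special case of the result of \citet{oh}.

\begin{proposition}\label{p:dist}
For every $\Sigma\succ0$,
\[
\cR(x,\alpha)=E\min_{v\in F_x}\|\xi-v\|_Q^2=E\dist^2(z,\Sigma^{-1/2}F_x).
\]
\end{proposition}

Write $\vee$, $\wedge$ and $|\cdot|$ for the entrywise maximum, minimum and absolute value. For attractive designs, the easiest pattern on any support is the one with a single sign.

\begin{proposition}\label{p:sub}
If $\Sigma$ is attractive, then for all $\alpha$, $x$ and $x'$,
\begin{equation}\label{submod}
\cR(x\vee x',\alpha)+\cR(x\wedge x',\alpha)\le\cR(x,\alpha)+\cR(x',\alpha).
\end{equation}
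In particular $\cR(|x|,\alpha)\le\cR(x,\alpha)$. Conversely, if (\ref{submod}) holds for all $x,x'$ and one $\alpha\in(0,\infty)^p$, then $\Sigma$ is attractive.
\end{proposition}

Let $q_j(\alpha)$ be the probability that the $j$th entry of $\eta_\alpha(\Sigma^{-1/2}z)$ is positive. Call $\Sigma$ \emph{homogeneous} if the coordinate permutations that preserve it act transitively on $[p]$. Equicorrelated designs and stationary fields on a discrete torus are homogeneous. Our main result is the following.

\begin{theorem}\label{t:upper}
Let $\Sigma$ be attractive.

(a) For every $\alpha\in(0,\infty)^p$ and every $S\subseteq[p]$,
\[
\cR(\one_S,\alpha)\le2\sum_{j=1}^pq_j(\alpha)+2\sum_{j\in S}\log\frac1{q_j(\alpha)} .
\]

(b) For every $q\in(0,1)$ there is $\alpha$, with $0<\alpha_j^2\le2\Sigma_{jj}\log(1/q)$ for all $j$, such that
\[
\cR(\one_S,\alpha)\le2pq+2|S|\log(1/q)\qquad\text{for all }S\subseteq[p].
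\]
If $\Sigma$ is homogeneous, all $\alpha_j$ can be taken equal.
\end{theorem}

With $q=k/p$, part (b) gives $\cR(\one_S,\alpha)\le2k\log(ep/k)$ whenever $|S|\le k$. The next theorem shows that this order cannot be improved for any attractive design.

\begin{theorem}\label{t:lower}
Let $\Sigma$ be attractive and $\alpha\in[0,\infty)^p$. Let the support of $x$ contain each index independently with probability $\epsilon$, with arbitrary signs. Then $m=E\cR(x,\alpha)/p$ satisfies $m\ge(\epsilon/2)\log\{1/(3m)\}$. Consequently, for $\epsilon\le1/e$,
\begin{equation}\label{lower}
m\ge\frac\epsilon2\Big(\log\frac1\epsilon-\log\log\frac1\epsilon-\log\frac32\Big).
\end{equation}
\end{theorem}

\section{Phase transition of LASSO under positive dependence}

We return to the random design. In the noiseless case, LASSO with a vanishing penalty becomes
\begin{equation}\label{bp}
\text{minimize }\|\beta\|_{1,\alpha}\quad\text{subject to}\quad X\beta=y.
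\end{equation}
As in the examples of \citet{huang}, let the design covariance be block-diagonal, made of copies of a fixed $s\times s$ matrix $\Sigma_s$, and let $p\to\infty$. The weights $\alpha\in(0,\infty)^s$ are repeated in each block. The signs of the entries of $\beta_0$ are i.i.d.\ with
\[
P(x_j=\pm1)=\epsilon(1\pm\Delta)/2,\qquad P(x_j=0)=1-\epsilon.
\]
The phase boundary of (\ref{bp}) is then
\begin{equation}\label{boundary}
\delta_c(\epsilon,\Delta;\alpha)=\inf_{t>0}\frac1sE\cR(x,t\alpha),
\end{equation}
where $\cR$ is computed for $\Sigma_s$. For unit weights this is the curve in Theorem~2 of \citet{huang}, and we write $\delta_c(\epsilon,\Delta)$. A derivation is recalled in Appendix~\ref{a:phase}. Let $\delta_c^*(\epsilon,\Delta)=\inf_\alpha\delta_c(\epsilon,\Delta;\alpha)$.

\begin{theorem}\label{t:phase}
Let $0<\epsilon<1$.

(a) If $\Sigma_s$ is attractive, then $\delta_c^*(\epsilon,1)\le2\epsilon\log(e/\epsilon)$. If also $\epsilon\le1/e$, then $\delta_c^*(\epsilon,\Delta)$ is at least the right side of (\ref{lower}) for every $\Delta$.

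(b) If $\Sigma_s$ is attractive, then for any weights $\delta_c(\epsilon,\Delta;\alpha)$ is concave and nonincreasing in $\Delta\in[0,1]$, and $\delta_c(\epsilon,1;\alpha)$ is concave in $\epsilon$.

(c) If $\Sigma_s$ is homogeneous, then $\delta_c^*(\epsilon,\Delta)=\delta_c(\epsilon,\Delta)$.
\end{theorem}

Part (a) is (\ref{headline}). Part (b) proves the monotonicity in $\Delta$ observed by \citet{huang}, for all attractive blocks. The upper bound needs neither blocks nor a limit.

\begin{corollary}\label{c:finite}
Let $\Sigma$ be any attractive $p\times p$ matrix and $1\le k<p$. Take $\alpha$ from Theorem~\ref{t:upper}(b) with $q=k/p$. Let $n_0=2k\log(ep/k)$ and $t>0$, and let $\beta_0\ne0$ be nonnegative and $k$-sparse.

(a) If $w=0$ and $\sqrt{n-1}\ge\sqrt{n_0}+t$, then $\beta_0$ is the unique solution of (\ref{bp}) with probability at least $1-e^{-t^2/2}$.

(b) If $w=0$ and $\sqrt{n-1}\ge2\sqrt{n_0}+t$, then with probability at least $1-e^{-t^2/2}$ this holds for all such $\beta_0$ simultaneously.

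(c) Let $w$ be independent of $X$, and let $\hat\beta$ minimize $\|y-X\beta\|+\|\beta\|_{1,\alpha}$. If $\sqrt{n-1}>\sqrt{n_0}+t$, then with probability at least $1-5e^{-t^2/32}$,
\[
\|\hat\beta-\beta_0\|_\Sigma\le\frac{2\|w\|}{\sqrt n}\cdot\frac{\sqrt{n_0}+t}{\sqrt{n-1}-\sqrt{n_0}-t}.
\]
\end{corollary}

\section{Illustration}

In this section we specialize the results to AR(1) designs, examine the constants, and test the hypotheses. All the examples are analytic.

\subsection{AR(1) designs}

An AR(1) matrix is in general not homogeneous, because the path has two ends. The effect of the ends is bounded uniformly in $\rho$, so no weights are needed.

\begin{corollary}\label{c:ar}
Let $\Sigma_s=(\rho^{|i-j|})_{i,j\le s}$ with $s\ge2$ and $0\le\rho<1$. For every $q\in(0,1)$ there is a scalar $a>0$ such that
\[
\cR(\one_S,a\one)\le2sq+2(|S|+3)\log(1/q)\qquad\text{for all }S\subseteq[s].
\]
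Hence $\delta_c(\epsilon,1)\le2\epsilon'\log(e/\epsilon')$ whenever $\epsilon'=\epsilon+3/s<1$.
\end{corollary}

Take $s=p$ and $q=(k+3)/p<1$. Then Corollary~\ref{c:finite} holds with equal weights and $n_0=2(k+3)\log\{ep/(k+3)\}$, however close $\rho$ is to one.

\subsection{Sharpness of the constants}

The constant $2$ in (\ref{headline}) is optimal, since $\Sigma_s=I$ gives $\delta_c^*=\delta_{DT}$. The constant $1/2$ cannot be raised above $1/(2\log2)=0.721\ldots$, as a hierarchical design shows.

\begin{proposition}\label{p:tree}
For every $\epsilon\in(0,1)$ there is a homogeneous attractive block with $\delta_c(\epsilon,1)\le(\epsilon/2)\log_2(1/\epsilon)+4\epsilon$.
\end{proposition}

\subsection{Phase transition outside the hypotheses}

The upper bound uses a single sign, attractiveness and, in general, weights. None of the three can be removed.

\begin{proposition}\label{p:fail}
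Fix $\epsilon\in(0,1)$.

(a) For $2\times2$ blocks with unit variances and correlation $\rho$, and any $\Delta<1$, we have $\liminf_{\rho\to1}\delta_c^*(\epsilon,\Delta)\ge1/2$.

(b) For every $c<1/2$ there is a homogeneous block with all entries positive and $\delta_c^*(\epsilon,1)\ge c$.

(c) For every $p\ge2$ there is an attractive $\Sigma$ with unit diagonal such that $\cR(\one_{\{1\}},a\one)\ge p/2$ for all $a\ge0$.
\end{proposition}

For strongly correlated pairs, the boundary therefore moves from at most $2\epsilon\log(e/\epsilon)$ to about $1/2$ or more as soon as a fixed small fraction of the signs is reversed.

\section{Proof of the main results}

We deduce Theorems~\ref{t:upper} and~\ref{t:lower} from three lemmas. The lemmas and all remaining statements are proved in the Appendix.

For a nonempty closed convex set $K$, let $\Pi_K$ be the projection onto $K$ and let $r_K(z)=z-\Pi_Kz$. The function $\dist^2(\cdot,K)$ is convex and has the Lipschitz gradient $2r_K$. Suppose that $K$ is a polyhedron. Near almost every $z$, the map $\Pi_K$ agrees with the projection onto the affine hull of the smallest face containing $\Pi_Kz$. So the Jacobian of $r_K$ is almost everywhere an orthogonal projection, and $\dv r_K$ is the codimension of that face.

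\begin{lemma}\label{l:price}
Let $K'\subseteq K$ be nonempty closed convex sets, let $A=\{z:\Pi_Kz\in K'\}$, and let $g=\dist^2(\cdot,K')-\dist^2(\cdot,K)$. Then, for every $z$,
\[
\|\Pi_Kz-\Pi_{K'}z\|^2\le g(z)\le\dist^2(z,A).
\]
Moreover $Eg(z)\le2\log\{1/P(z\in A)\}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
Define the price $c_j(\alpha)=\cR(\one_{\{j\}},\alpha)-\cR(0,\alpha)$. Applying (\ref{submod}) to $\one_T$ and $\one_{\{j\}}$ with $j\notin T$, and using induction, gives
\begin{equation}\label{add}
\cR(\one_S,\alpha)\le\cR(0,\alpha)+\sum_{j\in S}c_j(\alpha).
\end{equation}
Let $K=\Sigma^{-1/2}F_0$ and $\hat v=\Sigma^{1/2}\Pi_Kz$. Then $u=\eta_\alpha(\Sigma^{-1/2}z)$ equals $Q(\xi-\hat v)$ and lies in the normal cone of $F_0$ at $\hat v$ (Appendix~\ref{a:dist}). Suppose that all $\alpha_j>0$. For almost every $z$, the vector $u$ is in the relative interior of that cone, so $u_j\ne0$ exactly when $|\hat v_j|=\alpha_j$. Thus $\dv r_K$ is the number of nonzero entries of $u$. Since $0\in K$, we have $\langle r_K(z),\Pi_Kz\rangle\ge0$. Gaussian integration by parts and the symmetry $z\mapsto-z$ now give
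\begin{equation}\label{null}
\cR(0,\alpha)=E\|r_K(z)\|^2\le E\langle z,r_K(z)\rangle=E\dv r_K(z)=2\sum_jq_j(\alpha).
\end{equation}
Apply Lemma~\ref{l:price} with $K'=\Sigma^{-1/2}F_{\one_{\{j\}}}$. As $u_j>0$ implies $\hat v_j=\alpha_j$, we obtain
\begin{equation}\label{priceq}
c_j(\alpha)\le2\log\{1/q_j(\alpha)\}.
\end{equation}
Together, (\ref{add})--(\ref{priceq}) prove (a).

For (b), note that $F_x$ is Lipschitz in $\alpha$ for the Hausdorff distance, so $c_j$ is continuous on $[0,\infty)^p$. If $\alpha_j=0$, then $K'=K$ and $c_j=0$. In general, use the first inequality of Lemma~\ref{l:price}, the bound $\|v\|_Q^2\ge v_j^2/\Sigma_{jj}$, and $E\hat v_j=0$ to get
\[
c_j(\alpha)\ge E(\alpha_j-\hat v_j)^2/\Sigma_{jj}\ge\alpha_j^2/\Sigma_{jj}.
\]
Let $c=2\log(1/q)$ and consider the box $\prod_j[0,\sqrt{c\Sigma_{jj}}]$. The function $c_j-c$ is negative on the lower $j$th face of the box and nonnegative on the upper one. By the Poincar\'e--Miranda theorem, $p$ continuous functions with this property have a common zero $\alpha$ in the box. At this point all $\alpha_j>0$, and (\ref{priceq}) gives $q_j(\alpha)\le q$. The bound follows from (\ref{add}) and (\ref{null}).

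If $\Sigma$ is homogeneous, then $c_j(a\one)$ does not depend on $j$, and the intermediate value theorem gives a scalar $a$ with $c_j(a\one)=c$.
\end{proof}

Call a nonempty set $\{z:\langle\nu_l,z\rangle\le b_l,\ l=1,\dots,L\}$ an \emph{acute polyhedron} if $\langle\nu_l,\nu_{l'}\rangle\ge0$ for all $l,l'$.

\begin{lemma}\label{l:reverse}
Every acute polyhedron $A$ satisfies
\[
P(z/\sqrt3\in A)\ge\exp\{-2E\dist^2(z,A)\}.
\]
\end{lemma}

For the lower bound we drop the constraints $v\ge-\alpha$. Let
\begin{gather*}
K_S=\Sigma^{-1/2}\{v:\ v\le\alpha,\ v_S=\alpha_S\},\qquad g_S=\dist^2(\cdot,K_S),\\
A_{S,j}=\{z:\ \Pi_{K_S}z\in K_{S\cup\{j\}}\}.
\end{gather*}

\begin{lemma}\label{l:acute}
If $\Sigma$ is attractive and $j\notin S$, then $A_{S,j}$ is an acute polyhedron and $\dist^2(\cdot,A_{S,j})=g_{S\cup\{j\}}-g_S$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Let $f(S)=Eg_S(z)$, which is nondecreasing in $S$. If $x$ has support $S$, then $f(S)\le\cR(\one_S,\alpha)\le\cR(x,\alpha)$ by Propositions~\ref{p:dist} and~\ref{p:sub}.

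Put $\theta=1/\sqrt3$ and $r=r_{K_S}$. By Lemmas~\ref{l:reverse} and~\ref{l:acute},
\[
\exp\{-2[f(S\cup\{j\})-f(S)]\}\le P(\theta z\in A_{S,j}).
\]
This also holds for $j\in S$, when both sides equal one. Almost everywhere $\dv r$ is the number of sets $A_{S,j}$, $j\in[p]$, that contain the point. So the right sides add up to $E(\dv r)(\theta z)$. By convexity, $g_S(z)\ge g_S(\theta z)+2(1-\theta)\langle r(\theta z),z\rangle$. Dropping $g_S(\theta z)\ge0$ and integrating by parts, we find
\[
f(S)\ge2\theta(1-\theta)\,E(\dv r)(\theta z).
\]
Since $2\theta(1-\theta)>1/3$,
\begin{equation}\label{kraft}
\sum_{j=1}^p\exp\{-2[f(S\cup\{j\})-f(S)]\}\le3f(S).
\end{equation}

Let $S_t$ contain each index independently with probability $t$, and let $\varphi(t)=Ef(S_t)/p$. For $t\le\epsilon$ we have $\varphi(t)\le\varphi(\epsilon)\le m$. Differentiating the polynomial $\varphi$, and then applying Jensen's inequality to (\ref{kraft}), gives
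\begin{align*}
\varphi'(t)&=\frac1p\sum_jE[f(S_t\cup\{j\})-f(S_t\setminus\{j\})]\\
&\ge\frac1p\sum_jE[f(S_t\cup\{j\})-f(S_t)]\ge\frac12\log\frac1{3\varphi(t)}\ge\frac12\log\frac1{3m}.
\end{align*}
Integration over $[0,\epsilon]$ yields $m\ge(\epsilon/2)\log\{1/(3m)\}$. If $m\le(\epsilon/2)\log(1/\epsilon)$, substituting this on the right gives (\ref{lower}). Otherwise (\ref{lower}) is immediate.
\end{proof}

\section{Discussion}

For nonnegative signals and attractive designs, conditioning does not affect the order of the prediction risk or of the sample size of suitably weighted LASSO. Both are controlled by how LASSO behaves on pure noise. Theorem~\ref{t:upper}(a) also gives a check on any proposed weights when $\Sigma$ is known: the probabilities $q_j$ can be simulated, and they bound the risk on all supports at once.

Our results have three limitations. First, the comparison with the Donoho--Tanner curve is sharp only to first order as $\epsilon\to0$. We have not proved that $\delta_c^*(\epsilon,1)\le\delta_{DT}(\epsilon)$ for every $\epsilon$ and every attractive block. Second, the best constant in the lower bound is only located in $[1/2,\,1/(2\log2)]$. Third, outside the homogeneous and AR(1) cases the weights depend on $\Sigma$ and come from an existence theorem. Weights with the bound $2k\log(ep/k)$ can also be defined by minimizing the convex function $\max_{|S|\le k}\cR(\one_S,\cdot)$. We do not know whether they can be learned from the same $O(k\log(ep/k))$ samples.

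\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{p:dist}}\label{a:dist}

The set $F_x$ is the subdifferential of $\|\cdot\|_{1,\alpha}$ at $\beta_0$. Write the estimator as $\beta_0+\tau u$. It is characterized by $\Sigma u=\xi-\hat v$, where $\hat v$ is a subgradient at $\beta_0+\tau u$. For $v\in F_x$, monotonicity of the subdifferential gives $(\hat v-v)^Tu\ge0$. Hence $\|u\|_\Sigma^2\le(\xi-v)^Tu$, and so $\|u\|_\Sigma\le\|\xi-v\|_Q$.

Conversely, let $v^*$ minimize $\|\xi-v\|_Q$ over $F_x$. Then $u^*=Q(\xi-v^*)$ is in the normal cone of $F_x$ at $v^*$. So $v_j^*=\alpha_j\sign(u_j^*)$ whenever $x_j=0$ and $u_j^*\ne0$. It follows that $v^*$ is a subgradient at $\beta_0+\tau u^*$ for all small $\tau$, and for all $\tau$ if $x=0$. For such $\tau$ we have $u=u^*$ and $\|u\|_\Sigma=\|\xi-v^*\|_Q$. Dominated convergence as $\tau\to0$ completes the proof. \qed

\subsection{Proof of Proposition~\ref{p:sub}}

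The box $F_x$ is a product of intervals whose two endpoints are nondecreasing in $x_j$. So $v\in F_x$ and $v'\in F_{x'}$ imply $v\vee v'\in F_{x\vee x'}$ and $v\wedge v'\in F_{x\wedge x'}$. Let $d_+$ and $d_-$ be the positive and negative parts of $v-v'$. Then $v\vee v'=v'+d_+$ and $v\wedge v'=v'-d_-$. Expanding the squares,
\[
\|\xi-v\vee v'\|_Q^2+\|\xi-v\wedge v'\|_Q^2-\|\xi-v\|_Q^2-\|\xi-v'\|_Q^2=2d_+^TQd_-\le0,
\]
because $d_+$ and $d_-$ are nonnegative with disjoint supports. Minimizing over $v,v'$ and taking expectations gives (\ref{submod}). Since $\cR(-x,\alpha)=\cR(x,\alpha)$, the choice $x'=-x$ gives $\cR(|x|,\alpha)\le\cR(x,\alpha)$.

For $x\in\{-1,1\}^p$ we have $\cR(x,\alpha)=p+\sum_{i,j}\alpha_i\alpha_jQ_{ij}x_ix_j$. Take $x$ and $x'$ equal to $(1,-1)$ and $(-1,1)$ in positions $(i,j)$, and equal to one elsewhere. Then (\ref{submod}) reads $8\alpha_i\alpha_jQ_{ij}\le0$. \qed

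\subsection{Proof of Lemma~\ref{l:price}}

Since $\Pi_{K'}z\in K$, we have $\langle z-\Pi_Kz,\Pi_Kz-\Pi_{K'}z\rangle\ge0$. Expanding $\|z-\Pi_{K'}z\|^2$ gives the first inequality.

The function $g$ is continuously differentiable, with $\nabla g=2(\Pi_Kz-\Pi_{K'}z)$. The first inequality therefore says that $\|\nabla g\|\le2\sqrt g$. Hence $\sqrt{g+\kappa}$ is $1$-Lipschitz for every $\kappa>0$, and so is $\sqrt g$. As $g$ vanishes on $A$, we get $g\le\dist^2(\cdot,A)$.

\citet{talagrand} proved that the squared Wasserstein-2 distance from any law to $N(0,I)$ is at most twice its relative entropy. For $N(0,I)$ conditioned on $A$, this gives $E\dist^2(z,A)\le2\log\{1/P(z\in A)\}$. \qed

\subsection{Proof of Lemma~\ref{l:reverse}}

Let $r=r_A$. All values of $r$ lie in the cone generated by the normals $\nu_l$, so any two values have a nonnegative inner product. For $b\in\R^p$ and $t>0$, put
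\begin{gather*}
G(b,t)=E\|r(b+\sqrt t\,z)\|^2,\qquad\mu(b,t)=E\,r(b+\sqrt t\,z),\\
D(b,t)=E(\dv r)(b+\sqrt t\,z).
\end{gather*}
The function $G$ is the heat flow of $\dist^2(\cdot,A)$. Writing $\nabla^2$ for the Laplacian in $b$, we have $\nabla G=2\mu$, $\nabla^2G=2D$ and $\partial_tG=D$.

Expand $z\mapsto r(b+\sqrt t\,z)$ in Hermite polynomials, and let $a_l$ be the squared $L^2$ norm of its component of degree $l$. Then $G=\sum_la_l$ and $\|\mu\|^2=a_0$. The Jacobian of $r$ is an orthogonal projection, so its squared Frobenius norm equals its trace. Hence $tD=\sum_lla_l$. Finally,
\[
\sum_l(-1)^la_l=E\langle r(b+\sqrt t\,z),r(b-\sqrt t\,z)\rangle\ge0.
\]
The number $3+(-1)^l$ equals $4$ for $l=0$ and is at most $2l$ for $l\ge1$. Therefore
\begin{equation}\label{chaos}
3G\le\sum_l\{3+(-1)^l\}a_l\le4\|\mu\|^2+2tD.
\end{equation}

Let $H=\exp(-2G/t)$. Then
\[
\partial_tH=\frac H{t^2}(2G-2tD),\qquad\nabla^2H=\frac H{t^2}(16\|\mu\|^2-4tD).
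\]
By (\ref{chaos}),
\[
\frac16\nabla^2H-\partial_tH=\frac{2H}{3t^2}\big(4\|\mu\|^2+2tD-3G\big)\ge0.
\]
Define $J(t)=EH(\sqrt{(1-t)/3}\,z,\,t)$ for $0<t\le1$. The derivatives of $H$ above grow at most polynomially in $b$, locally uniformly in $t$. We may thus differentiate under the expectation, and $J'(t)=E(\partial_tH-\nabla^2H/6)\le0$. Consequently
\[
\exp\{-2E\dist^2(z,A)\}=J(1)\le\lim_{t\to0}J(t).
\]
By Jensen's inequality $G(b,t)\ge\dist^2(b,A)$. Since $A$ is closed, the integrand of $J(t)$ tends to zero as $t\to0$ whenever $z/\sqrt3\notin A$. It never exceeds one. So the limit is at most $P(z/\sqrt3\in A)$. \qed

\subsection{Proof of Lemma~\ref{l:acute}}

Put $b=\xi-\alpha$ and $d=\alpha-v$. Projecting onto $K_S$ amounts to finding
\[
d^S=\argmin\{\|b+d\|_Q^2:\ d\ge0,\ d_S=0\}.
\]
A feasible $d$ is the minimizer if and only if $u=Q(b+d)$ satisfies
\begin{equation}\label{kkt}
u_i\ge0\quad\text{and}\quad u_id_i=0\qquad\text{for all }i\notin S.
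\end{equation}
Let $u^S=Q(b+d^S)$. By definition, $z\in A_{S,j}$ if and only if $d_j^S=0$.

Every principal submatrix of $Q$ is positive definite with nonpositive off-diagonal entries, so its inverse is entrywise nonnegative. This gives a maximum principle. If $h\ge0$ on a set $T$ and $Qh=0$ on $T^c$, then $h_{T^c}=-(Q_{T^cT^c})^{-1}Q_{T^cT}h_T\ge0$.

For $S\subseteq B\subseteq[p]\setminus\{j\}$, let $h^B$ be the vector with $h^B_j=1$, $h^B=0$ on $B$, and $Qh^B=0$ outside $B\cup\{j\}$. The maximum principle, applied to $h^B$ and to $h^S-h^B$, gives $0\le h^B\le h^S$. It follows that
\[
(Qh^B)_i\le0\ \text{ for }i\in B,\qquad(Qh^B)_j=\|h^B\|_Q^2>0.
\]

\emph{The set is a polyhedron.} We claim that $d^S_j=0$ if and only if $(h^B)^TQb\ge0$ for all such $B$. We have
\[
(h^B)^TQb=(h^B)^Tu^S-(d^S)^TQh^B.
\]
Suppose that $d_j^S=0$. Then $(h^B)^Tu^S\ge0$ by (\ref{kkt}), since $h^B$ vanishes on $S$. Also $(d^S)^TQh^B=\sum_{i\in B}d_i^S(Qh^B)_i\le0$. So $(h^B)^TQb\ge0$. Suppose instead that $d_j^S>0$, and take $B=\{i:d_i^S=0\}$. Then $(h^B)^Tu^S=0$ and $(d^S)^TQh^B=d_j^S(Qh^B)_j>0$, so $(h^B)^TQb<0$. This proves the claim. Hence $A_{S,j}$ is a polyhedron with normals $-Q^{1/2}h^B$. It contains $K_{S\cup\{j\}}$, so it is nonempty.

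\emph{The polyhedron is acute.} For two such sets $B$ and $B'$,
\begin{align*}
(h^{B'})^TQh^B&=(Qh^B)_j+\sum_{i\in B}h_i^{B'}(Qh^B)_i\\
&\ge(Qh^B)_j+\sum_{i\in B}h_i^S(Qh^B)_i=(h^B)^TQh^S=(Qh^S)_j>0.
\end{align*}
The last equality holds because $h^B$ vanishes on $S$ and $Qh^S$ vanishes outside $S\cup\{j\}$.

\emph{The distance.} Let $d'=d^{S\cup\{j\}}$. The vector $d^S\vee d'$ is feasible for $S$, and $d^S\wedge d'$ is feasible for $S\cup\{j\}$. By the identity in the proof of Proposition~\ref{p:sub}, their objective values add up to at most the sum of the two minima. Uniqueness of the minimizers gives $d'\le d^S$.

Replace $b$ by $b'=b+d^S-d'$. Then $Q(b'+d')=u^S$. Since $0\le d'\le d^S$, the pair $(d',u^S)$ satisfies (\ref{kkt}). Thus $d'$ solves the problem for $S$ with data $b'$. As $d'_j=0$, the point $z+\Sigma^{-1/2}(d^S-d')$ lies in $A_{S,j}$. Hence
\[
\dist^2(z,A_{S,j})\le\|d^S-d'\|_Q^2=\|\Pi_{K_S}z-\Pi_{K_{S\cup\{j\}}}z\|^2.
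\]
So the two pointwise inequalities of Lemma~\ref{l:price} are equalities. \qed

\subsection{Proof of Theorem~\ref{t:phase}}\label{a:phase}

We first recall why (\ref{boundary}) is the phase boundary. The substitution $b=\Sigma^{1/2}\beta$ turns (\ref{bp}) into the minimization of the norm $N(b)=\|\Sigma^{-1/2}b\|_{1,\alpha}$ under standard Gaussian measurements. At $b_0=\Sigma^{1/2}\beta_0$ we have $\partial N(b_0)=\Sigma^{-1/2}F_x$. By Theorems~II and~4.3 of \citet{almt}, the success probability passes from near zero to near one at $n=\inf_tE\dist^2(z,t\,\partial N(b_0))$, up to an error of
\[
O(\sqrt p)+2\|b_0\|\max_{v\in\partial N(b_0)}\|v\|\big/N(b_0).
\]
Success depends on $\beta_0$ only through $x$, so we may take $\beta_0=x$. For a fixed block the second error term is then $O(1)$. The risk is additive over blocks. After division by $p$, it converges almost surely to the function of $t$ in (\ref{boundary}). These functions are convex in $t$ and the limit is coercive, so the infima converge as well.

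(a) Apply Theorem~\ref{t:upper}(b) to $\Sigma_s$ with $q=\epsilon$ and average over $S$. The lower bound is Theorem~\ref{t:lower}.

(b) Fix the thresholds. The function $E\cR(x,\alpha)$ is a polynomial in $\Delta\in[-1,1]$. Its second derivative is
\[
\frac{\epsilon^2}4\sum_{i\ne j}E\{\cR_{ij}(1,1)+\cR_{ij}(-1,-1)-\cR_{ij}(1,-1)-\cR_{ij}(-1,1)\},
\]
where $\cR_{ij}(a,a')$ is the risk with $(x_i,x_j)$ replaced by $(a,a')$. This is nonpositive by (\ref{submod}). The polynomial is even, so it is also nonincreasing on $[0,1]$. At $\Delta=1$, the second derivative in $\epsilon$ is the same sum with $-1$ replaced by $0$ and without the factor $\epsilon^2/4$. It too is nonpositive. Concavity and monotonicity pass to the infimum over $t$.

(c) The set $\{(\alpha,v):v\in F_x\}$ is convex, so $\cR(x,\alpha)$ is convex in $\alpha$ by Proposition~\ref{p:dist}. The function $E\cR(x,\alpha)$ is invariant under the symmetry group of $\Sigma_s$. Averaging $\alpha$ over this group makes its entries equal and does not increase the function. \qed

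\subsection{Proof of Corollary~\ref{c:finite}}

Use the substitution of Appendix~\ref{a:phase}. By Theorem~\ref{t:upper}, the quantity $R=E\dist^2(z,\partial N(b_0))$ is at most $n_0$.

(a) By Proposition~3.6 of \citet{crpw}, the descent cone of $N$ at $b_0$ has Gaussian width $\omega\le\sqrt R$. Their Corollary~3.3, a form of Gordon's theorem, applies when $n\ge\omega^2+1$. It gives unique recovery with probability at least $1-\exp\{-(\lambda_n-\omega)^2/2\}$, where $\lambda_n\ge\sqrt{n-1}$ is the mean length of a standard Gaussian vector in $\R^n$.

(b) The descent cone at a nonnegative signal depends only on its support and grows with it. So it suffices to consider the $\binom pk\le e^{n_0/2}$ supports of size $k$. By (a), each fails with probability at most $\exp\{-(\sqrt{n_0}+t)^2/2\}$, and a union bound applies.

(c) Let $M$ have i.i.d.\ $N(0,1/n)$ entries, fix $\tilde w$, and let $\hat b$ minimize $\|Mb_0+\tilde w-Mb\|+N(b)/\sqrt n$. Theorem~3.1 of \citet{toh} states that, with probability at least $1-5e^{-t^2/32}$,
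\[
\|\hat b-b_0\|\le2\|\tilde w\|\frac{\sqrt R+t}{\sqrt{n-1}-\sqrt R-t},
\]
provided that the denominator is positive. Condition on $w$, and take $M=X\Sigma^{-1/2}/\sqrt n$ and $\tilde w=w/\sqrt n$. \qed

\subsection{Proof of Corollary~\ref{c:ar}}

The matrix $(1-\rho^2)\Sigma_s^{-1}$ is tridiagonal, with diagonal $(1,1+\rho^2,\dots,1+\rho^2,1)$ and off-diagonal entries $-\rho$. Let $Q'$ be block-diagonal with $L\ge2$ copies of $\Sigma_s^{-1}$. Let $Q^\circ$ be the circulant matrix of the same size with diagonal $(1+\rho^2)/(1-\rho^2)$ and entries $-\rho/(1-\rho^2)$ between cyclic neighbors. Its inverse is attractive and homogeneous, with diagonal entries $\sigma^2=(1+\rho^{Ls})/(1-\rho^{Ls})$. Choose $L$ so large that $2\rho\sigma^2/(1+\rho)\le1$. Let $a$ be the common threshold that Theorem~\ref{t:upper}(b) gives for this circulant design. Then $a^2\le2\sigma^2\log(1/q)$.

Let $T$ consist of $S\cup\{1,s\}$ repeated in every block. For any precision matrix $Q$ of size $Ls$,
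\[
\cR(\one_T,a\one)=Ls+E\min_{v\in F_{\one_T}}(v^TQv-2\zeta^Tv),\qquad\zeta\sim N(0,Q).
\]
Here $v_T=a\one$ is fixed and $E\zeta_T=0$. So the submatrix $Q_{TT}$ enters only through the additive term $a^2\one^TQ_{TT}\one$. The difference $Q'-Q^\circ$ is supported on $T\times T$, and its entries add up to $L(2\rho-2\rho^2)/(1-\rho^2)=2L\rho/(1+\rho)$. Dividing by $L$, we obtain for a single AR(1) block
\begin{align*}
\cR(\one_S,a\one)\le\cR(\one_{S\cup\{1,s\}},a\one)
\le2sq+2(|S|+2)\log\frac1q+\frac{2\rho a^2}{1+\rho}.
\end{align*}
The last term is at most $2\log(1/q)$. For the bound on $\delta_c$, take $q=\epsilon'$ and average over $S$. \qed

\subsection{Proof of Proposition~\ref{p:tree}}

Let $L=\lceil\log_2(1/\epsilon)\rceil$, and index the $s=2^L$ coordinates by the leaves of a binary tree of depth $L$. Let $j(l)$ be the ancestor of leaf $j$ at depth $l$. For a vector $\zeta$ indexed by all nodes, put $(U\zeta)_j=\sum_{l=0}^L\gamma^l\zeta_{j(l)}$, and let $\Sigma_s=UU^T$.

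This block is homogeneous. It is the covariance of the leaves of a Markov tree with positive correlations. It is therefore attractive, because Schur complements of an M-matrix are M-matrices. Write $\xi=UZ$ with $Z$ standard Gaussian. Then $\|\xi-U\zeta\|_Q\le\|Z-\zeta\|$ for every $\zeta$. We take $\alpha=\one$, fix $Z$, and let $\gamma\to0$.

For $x=0$, let $\zeta$ be $Z$ with its root entry replaced by zero. Then $U\zeta\in F_0$ for small $\gamma$, at cost $Z_{\rm root}^2$.

For $x=\one_{\{j\}}$, fix $\kappa>0$. For each $l\ge1$, project the entries of $Z$ at $j(l)$ and at its sibling onto the half-plane where the first exceeds the second by at least $\kappa$. Keep the other non-root entries, and choose the root entry so that $(U\zeta)_j=1$. For small $\gamma$, the $j$th entry of $U\zeta$ is the largest and all entries are close to one, so $U\zeta\in F_x$. The limiting cost has expectation $2+LE(z_1+\kappa/\sqrt2)_+^2$, which tends to $2+L/2$ as $\kappa\to0$.

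In both cases the minimal cost is at most $(\|Z\|+1)^2$ for all $\gamma$, because $\zeta=\one_{\{\rm root\}}$ is feasible. By the reverse Fatou lemma, $\limsup\cR(0,\one)\le1$ and $\limsup\cR(\one_{\{j\}},\one)\le2+L/2$. Now (\ref{add}) gives
\[
\limsup_{\gamma\to0}\delta_c(\epsilon,1)\le\frac1s+\epsilon\Big(2+\frac L2\Big)\le\frac\epsilon2\log_2\frac1\epsilon+\frac72\epsilon .
\]
A small enough $\gamma$ gives the claim. \qed

\subsection{Proof of Proposition~\ref{p:fail}}

The blocks in (a) and (b) are homogeneous. By Theorem~\ref{t:phase}(c), it suffices to consider a common threshold $a$.

(a) Every pattern has risk at least $E(|\xi_1|-a)_+^2\ge1-2a$. Opposite signs occur with probability $\epsilon^2(1-\Delta^2)/2$ and have risk $2+2a^2/(1-\rho)$. Hence
\[
\delta_c^*\ge\frac12\inf_{a\ge0}\max\Big\{1-2a,\ \frac{\epsilon^2(1-\Delta^2)a^2}{1-\rho}\Big\},
\]
and the right side tends to $1/2$ as $\rho\to1$.

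(b) Let $s=2L$ and $\xi_{l,\pm}=Z_0\pm Z_l/2+\gamma Z_{l,\pm}$ for $l\in[L]$, where all the $Z$'s are independent standard normal. All covariances are at least $3/4$. With probability $1-(1-\epsilon^2)^L$, the support $S$ contains a whole pair, say the first. Define
\[
u_{l,\pm}=2(\pm Z_l)_+\ \text{ for }l\ge2,\qquad u_{1,\pm}=-\sum_{l\ge2}|Z_l|.
\]
The entries of $u$ add up to zero and are nonnegative outside $S$. So $v^Tu\le0$ for all $v\in F_{\one_S}$. Since $\|\xi-v\|_Q^2\ge2(\xi-v)^Tu-\|u\|_\Sigma^2$,
\[
\cR(\one_S,a\one)\ge E(2\xi^Tu-\|u\|_\Sigma^2)=L-1-\gamma^2E\|u\|^2
\]
for every $a$. Take $L$ large and then $\gamma$ small.

(c) Let $\xi_1=Z_1$ and $\xi_j=\rho Z_1+\sqrt{1-\rho^2}\,Z_j$ for $j\ge2$, with $0<\rho<1$. Then $\|v\|_Q^2=v_1^2+\sum_{j\ge2}(v_j-\rho v_1)^2/(1-\rho^2)$, so the design is attractive. The constraints $v_1=a$ and $v_j\le a$ give
\[
\cR(\one_{\{1\}},a\one)\ge1+a^2+(p-1)\,E\Big(Z_2-a\sqrt{\frac{1-\rho}{1+\rho}}\Big)_+^2 .
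\]
The infimum of the right side over $a\ge0$ tends to $(p+1)/2$ as $\rho\to1$. \qed

\end{document}
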